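\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Debiased LASSO radar detectors at very low false alarm rates:\\ a sharp barrier for row-orthogonal designs and its removal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The complex row-orthogonal debiased detector (CROD) of Na et al.\ takes its threshold from a replica calculation, and its false alarm rate is an average over cells at a fixed level. A radar needs the false alarm probability of each cell, at levels far below the reciprocal of the number $N$ of cells. For a uniformly random row-orthogonal matrix and a deterministic scene, we prove that this probability is $P_{fa}\exp\{O((1+T)/\sqrt N+T^2/N)\}$, where $P_{fa}=\e^{-T}$ is the nominal level and $T\le cN$. The resulting range $T=o(\sqrt N)$ is sharp: at $T\sim a\sqrt N$ the probability is too large by an explicit factor $\e^{Va^2/2}$. We then construct a detector whose false alarm probability is $(1+o(1))P_{fa}$ in every cell whenever $T=o(N)$. It uses the same LASSO solution and one scalar maximization. The proofs rest on an exact formula for the distribution of the complex LASSO solution.
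\end{abstract}

\noindent{\bf\emph{Key words-- Compressed sensing, radar detection, debiased LASSO, row-orthogonal matrix, relative error, saddlepoint approximation}}

\tableofcontents

\section{Introduction}

A compressed sensing radar observes a scene $x_0\in\C^N$ through $M<N$ measurements
\begin{equation}
y=Ax_0+\xi,\qquad \xi\sim\CN(0,\sigma^2I).
\end{equation}
Each entry of $x_0$ is a resolution cell. For every $i$ one tests $\mathcal H_{0,i}:x_{0,i}=0$ against $\mathcal H_{1,i}:x_{0,i}\ne0$. Frequency agile and sub-Nyquist waveforms give $AA^H=I$. The row-orthogonal design model idealizes them by drawing $A$ uniformly from all complex matrices with this property.

For this model, Na, Huang, Liu, Takahashi, Kabashima and Wang \cite{na} proposed the detector CROD. It computes
\begin{equation}
\hat x=\arg\min_x\Big\{\tfrac12\|y-Ax\|^2+\lambda\|x\|_1\Big\},\qquad
\hat x^{\rm d}=\hat x+\Lambda^{-1}A^H(y-A\hat x),
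\end{equation}
and declares a target when $|\hat x^{\rm d}_i|^2>\kappa_d=-\sigma_w^2\ln P_{fa}$. The coefficient $\Lambda$ and the variance $\sigma_w^2$ are computed from the data. Theorem 2.6 of \cite{na} states that the fraction of empty cells with an alarm tends to $P_{fa}$. It rests on the Gaussian behavior of $\hat x^{\rm d}-x_0$, derived there by non-rigorous methods of statistical mechanics, following \cite{tk}.

Several rigorous forms of this behavior are known. For Gaussian matrices, the limit of the empirical distribution \cite{bm} underlies the detectors of \cite{jm,anitori}. Non-asymptotic versions appear in \cite{cmw}, and limits for single coordinates in \cite{bz}. Li and Sur \cite{ls} treat real right-rotationally invariant matrices. They prove convergence of the empirical distribution, and of finitely many coordinates when the signal is exchangeable. Dudeja, Sen and Lu \cite{dsl} transfer limits of strongly convex estimators to structured matrices. These approximations have additive errors. A radar with $10^3$ cells may operate at $P_{fa}=10^{-6}$, where such errors can exceed the quantity being approximated. What matters there is the \emph{ratio} of the true false alarm probability to the nominal one.

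We make two contributions on this ratio. First, we find how far CROD can be trusted. In each cell the ratio tends to one if $-\ln P_{fa}=o(\sqrt N)$, with a non-asymptotic error bound (Theorem \ref{thm:crod}). This fails as soon as $-\ln P_{fa}$ is of order $\sqrt N$, and we compute the limiting excess (Theorem \ref{thm:sharp}).

Second, we remove this barrier. After a change of the debiased coefficient and of the threshold, the ratio tends to one at every subexponential level, that is, for $-\ln P_{fa}=o(N)$ (Theorem \ref{thm:new}). All results hold for every $\lambda>0$ and for deterministic scenes, which need not be sparse.

Several ingredients come from earlier work. The equivalence of LASSO and Huber regression is used in the form given by Donoho and Montanari \cite[Section 6]{dm}. The approximate normality of adjusted regression residuals is studied in \cite{ek,bs}, and variance estimates of the type \eqref{eq:crod} in \cite{bs,bk}. Densities of M-estimators and saddlepoint corrections are classical in fixed dimension \cite{daniels,skov}. In proportional dimension, the Kac--Rice formula for empirical risks is evaluated to exponential order in \cite{mbb,ams}. We need to evaluate it with vanishing relative error.

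Section \ref{sec:design} presents the detectors and the theorems. Section \ref{sec:law} derives the distribution of the LASSO solution, and Section \ref{sec:concl} concludes. The appendices prove the theorems and a determinant estimate.

Throughout, $p=N-M$, $T=-\ln P_{fa}$ and $\ip ab=a^Hb$. We identify $\C$ with $\mathbb R^2$ and complex matrices with their real forms. Transposes, traces, determinants and Jacobians are real unless stated otherwise. The density of $\CN(0,I_N)$ is $\varphi$. Positive constants $c,C$ may change from line to line. They do not depend on $N$, $T$ or the cells considered, and $N$ is always large enough. We write $a\asymp b$ for $cb\le a\le Cb$. An event is \emph{overwhelming} if its probability is at least $1-C\e^{-cN}$.

\section{Design and analysis of the detectors}\label{sec:design}

\subsection{Debiased LASSO detector and its correction}

Let $\psi(t)=t\min\{1,\lambda/|t|\}$, applied entrywise, and put
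\[
r=A^H(y-A\hat x),\qquad t=\hat x+r .
\]
The optimality conditions of LASSO say exactly that $r=\psi(t)$. The Jacobian $D$ of $\psi$ at $t$ has symmetric $2\times2$ diagonal blocks $D_j$. We have $D_j=I$ if $|t_j|\le\lambda$, and otherwise $D_j$ has eigenvalues $0$ and $\lambda/|t_j|$. For $k>0$ define
\begin{equation}
\Psi(k)=\ln\det(I+kD)-2p\ln k,\qquad d(k)=\tfrac12\tr\big[kD(I+kD)^{-1}\big].
\end{equation}
A dot denotes differentiation in $\ln k$. Since $0\preceq D\preceq I$,
\begin{equation}\label{eq:dot}
\dot\Psi=2(d-p),\qquad d/(1+k)\le\dot d\le\min\{d,N/4\}.
\end{equation}
Let $\hat k$ solve $d(\hat k)=p$, so that $\hat k$ minimizes $\Psi$. We shall see that it exists on an overwhelming event. Elsewhere the detectors may be defined arbitrarily. In this notation, CROD is
\begin{equation}\label{eq:crod}
\hat x^{\rm d}=t+\hat kr,\qquad \sigma_w^2=\sigma^2+\hat k^2\|r\|^2/p,\qquad \kappa_d=\sigma_w^2T .
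\end{equation}
To compare with \cite[Algorithm 1]{na}, set $\Lambda=1/(1+k)$. Then $d(k)=N(1-\Lambda)(1-\rho_{\rm CA})$, so $d(k)=p$ is the equation for $\Lambda_{\rm CROM}$. The other quantities in that algorithm reduce to $\chi=\rho_{\rm CA}/\Lambda$, $G'=\Lambda$ and $G''=\Lambda(1-\Lambda)/(1+\chi-2\rho_{\rm CA})$. Substituting them gives \eqref{eq:crod}.

The new detector is Algorithm \ref{alg}. One may read $v(k)$ as a candidate for the effective noise variance, and $\e^{-\Gamma(k)}$ as its plausibility. The threshold guards against the most dangerous candidate. Each evaluation of $v$ and $\Gamma$ costs $O(N)$ operations.

\begin{algorithm}
\caption{Saddlepoint-corrected CROD}\label{alg}
\begin{algorithmic}[1]
\Require $y$, $A$, $\lambda$, $\sigma^2$, $T=-\ln P_{fa}$
\Ensure statistic $\hat x^{\rm c}$, threshold $\kappa_*$
\State Compute $\hat x$, $r$, $t$ and $\hat k$.
\State Let $k_*$ maximize $v(k)(T-\Gamma(k))$ over $\hat k\le k\le2\hat k$, where
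\[
v(k)=\sigma^2+\frac{k^2\|r\|^2}{d(k)},\qquad
\Gamma(k)=\Psi(k)-\Psi(\hat k)-\Big(d(k)-p-p\ln\frac{d(k)}p\Big).
\]
\State Set $\kappa_*=v(k_*)(T-\Gamma(k_*))$ and $\hat x^{\rm c}=t+k_*r$. Reject $\mathcal H_{0,i}$ if $|\hat x_i^{\rm c}|^2>\kappa_*$.
\end{algorithmic}
\end{algorithm}

\subsubsection{False alarm probability}

Fix $\lambda,\sigma,K_0>0$ and $\gamma_0\in(0,1/2)$. The scene is deterministic, and $A$ is independent of $\xi$. The constant $\varepsilon_0>0$ below depends only on $\gamma_0$. It is chosen in Section \ref{sec:dec}.

\begin{definition}
An instance is \emph{admissible} if $\gamma_0\le M/N\le1-\gamma_0$ and $\sum_{j\notin S_0}|x_{0,j}|\le K_0N$ for some set $S_0$ of at most $\varepsilon_0N$ cells. A sequence of instances is \emph{converging} if $M/N\to\gamma\in(0,1)$ and the empirical distribution of $x_0$ converges weakly to the law of a complex random variable $\mathsf x$.
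\end{definition}

By tightness, a converging sequence is eventually admissible for some $\gamma_0,K_0$. No moment of $\mathsf x$ is required.

\begin{theorem}\label{thm:crod}
For each $m\ge1$ there are $c,C>0$, depending only on $m,\lambda,\sigma,\gamma_0,K_0$, with the following property. For every admissible instance with $N\ge C$, every set $S$ of $m$ cells and every $0\le T\le cN$,
\begin{equation}
\left|\ln\frac{\PP\big(|\hat x^{\rm d}_i-x_{0,i}|^2>\kappa_d\text{ for all }i\in S\big)}{P_{fa}^m}\right|
\le C\Big(\frac{1+T}{\sqrt N}+\frac{T^2}N\Big).
\end{equation}
\end{theorem}

\begin{corollary}
Consider admissible instances with $n_0\to\infty$ empty cells, and let $n_{fa}$ be the number of false alarms of CROD. If $P_{fa}$ is fixed, then $n_{fa}/n_0\to P_{fa}$ in probability. If $n_0P_{fa}\to\mu\in(0,\infty)$, then $n_{fa}$ converges in law to ${\rm Poisson}(\mu)$.
\end{corollary}
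\begin{proof}
In both cases $T=O(\ln N)$, so the $m$-th factorial moment of $n_{fa}$ is $(1+o(1))(n_0P_{fa})^m$. Apply Chebyshev's inequality in the first case and the method of moments in the second.
\end{proof}

The first assertion is a rigorous form of \cite[Theorem 2.6]{na}. To state the limit of validity of CROD, let
\[
R_\ell(h)=h\min\Big\{\frac{\ell}{1+\ell},\frac{\ell\lambda}{|h|}\Big\},\qquad \ell>0,
\]
with Jacobian $R'_\ell$. For $\alpha>0$ put $\tau^2=\sigma^2+\alpha^2$. Evaluate $R_\ell$ and $R'_\ell$ at $\mathsf x+\tau\mathsf z$, where $\mathsf z\sim\CN(0,1)$ is independent of $\mathsf x$, and set
\[
F_1=\E|R_\ell|^2,\qquad F_2=\tfrac12\E\tr R'_\ell,\qquad F_3=\tfrac12\E\tr\big(R'_\ell-(R'_\ell)^2\big).
\]
Lemma \ref{lem:fp} shows that
\begin{equation}\label{eq:fp}
F_1=(1-\gamma)\alpha^2,\qquad F_2=1-\gamma
\end{equation}
has a unique solution $(\ell_\infty,\alpha_\infty)$, and that $\sigma_w^2\to\tau_\infty^2=\sigma^2+\alpha_\infty^2$ in probability. At this solution $0<F_3\le1-\gamma$, and we define
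\begin{equation}
V=\Big(1-\frac{\sigma^2}{\tau_\infty^2}\Big)^2\Big(\frac2{F_3}-\frac1{1-\gamma}\Big)>0 .
\end{equation}

\begin{theorem}\label{thm:sharp}
Along a converging sequence, let $T=o(N)$ and $T/\sqrt N\to a\in[0,\infty]$. Then, uniformly in $i$,
\[
\PP\big(|\hat x^{\rm d}_i-x_{0,i}|^2>\kappa_d\big)\big/P_{fa}\longrightarrow\e^{Va^2/2}.
\]
Thus, among the levels with $T=o(N)$, this ratio tends to one if and only if $T=o(\sqrt N)$.
\end{theorem}

The main result is that Algorithm \ref{alg} has no such restriction.

\begin{theorem}\label{thm:new}
Along a converging sequence, for every sequence of levels with $-\ln P_{fa}=o(N)$,
\begin{equation}
\max_{1\le i\le N}\left|\frac{\PP\big(|\hat x^{\rm c}_i-x_{0,i}|^2>\kappa_*\big)}{P_{fa}}-1\right|\longrightarrow0 .
\end{equation}
\end{theorem}

For an empty cell the numerator is the false alarm probability. For any other cell it is the probability that a confidence disc misses the target amplitude.

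\subsubsection{Detection performance}

The correction changes the threshold by a vanishing number of decibels.

\begin{corollary}\label{cor:pd}
Along a converging sequence with $T=o(N)$, on an overwhelming event, $\kappa_*=\kappa_d(1+O(T/N))$ and $\|\hat x^{\rm c}-\hat x^{\rm d}\|_\infty=O(T/N)$. For fixed $P_{fa}$, both detectors declare a target in cell $i$ with probability $\PP(|x_{0,i}+\tau_\infty\mathsf z|^2>\tau_\infty^2T)+o(1)$, uniformly in $i$.
\end{corollary}

\subsection{Comparison with existing guarantees}

Table \ref{tab} lists the guarantees closest to ours. We know of no earlier relative-error result of this kind for the debiased LASSO with $M$ and the number of targets both proportional to $N$.

\begin{table}[ht]
\centering\small
\caption{Guarantees for debiased detectors.}\label{tab}
\begin{tabular}{lllll}
\hline
\textbf{analysis}&\textbf{matrix}&\textbf{object}&\textbf{error}&\textbf{level}\\\hline
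\cite{jm}&real Gaussian&cell average&additive&fixed\\
\cite{bz}&real Gaussian&single cell&additive&fixed\\
\cite{ls}&real invariant&average, exchangeable cells&additive&fixed\\
\cite{na}&complex row-orthogonal&cell average&heuristic&fixed\\
Theorem \ref{thm:crod}&complex row-orthogonal&every cell&relative&$T=o(\sqrt N)$\\
Theorem \ref{thm:new}&complex row-orthogonal&every cell&relative&$T=o(N)$\\\hline
\end{tabular}
\end{table}

\section{Derivation of the distribution of the LASSO solution}\label{sec:law}

All instances in this section are admissible. We may write $\xi=A\zeta$ with $\zeta\sim\CN(0,\sigma^2I_N)$ independent of $A$, and we put $u=x_0+\zeta$. The subspace $\ker A$ is uniformly distributed. We realize it as the range of an $N\times p$ matrix $X$ with independent $\CN(0,1)$ entries. The relation $r=A^HA(u-\hat x)$ means that $r\perp\ker A$ and $u-t\in\ker A$. Hence the LASSO solutions are the vectors $t-\psi(t)$ with
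\begin{equation}\label{eq:huber}
t=u-X\beta,\qquad X^H\psi(t)=0 .
\end{equation}
Equivalently, $\beta$ minimizes $\sum_j\mathsf H(u_j-(X\beta)_j)$, where $\mathsf H$ is the Huber function with gradient $\psi$ and $\mathsf H(0)=0$.

\subsection{Main results}

Let $\alpha=\|\beta\|$, $\tau^2=\sigma^2+\alpha^2$ and $e=t-x_0$. For a deterministic real parameter $q\in[p,2p]$ define
\begin{equation}\label{eq:coord}
\ell=\frac{\alpha\sqrt q}{\|r\|},\qquad z=\frac{e+\ell r}\tau,\qquad
J=\ell\ip rz-\tau q=\frac{\ell\ip re-q\sigma^2}\tau .
\end{equation}
The value $q=p$ suits CROD, and Theorem \ref{thm:new} needs a larger one. Since $x_0+\tau z=t+\ell\psi(t)$,
\begin{equation}\label{eq:R}
\ell r=R_\ell(x_0+\tau z),\qquad R'_\ell(x_0+\tau z)=\ell D(I+\ell D)^{-1}.
\end{equation}
Let $\Pi$ be the projection onto the complex orthogonal complement of $r$. For fixed $(t,\alpha)$ put
\begin{equation}
\cZ(t,\alpha)=\E\det(Y^TDY),\qquad Y=\Pi[g,G].
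\end{equation}
Here $g\sim\CN(-\alpha e/\tau^2,\sigma^2I/\tau^2)$, and $G$ is an independent $N\times(p-1)$ matrix with independent $\CN(0,1)$ entries.

\begin{proposition}\label{prop:dens}
The LASSO solution is almost surely unique, and $(t,\alpha)$ has density
\begin{equation}\label{eq:f}
f(t,\alpha)=\frac{2\alpha^{2p-1}\cZ(t,\alpha)}{(p-1)!\,\pi^N\sigma^2\tau^{2N-2}\|r\|^{2p}}
\exp\Big(-\frac{\|e\|^2}{\tau^2}-\frac{\alpha^2|\ip re|^2}{\sigma^2\tau^2\|r\|^2}\Big).
\end{equation}
The map $(t,\alpha)\mapsto(z,\alpha)$ is injective. On its image, $(z,\alpha)$ has density
\begin{equation}\label{eq:fq}
f_q(z,\alpha)=\varphi(z)\frac{2\tau^2\e^q\cZ(t,\alpha)}{\sigma^2\alpha\nu\,(p-1)!\,q^p}\exp\Big(-\Psi(\ell)-\frac{|J|^2}{\sigma^2q}\Big),
\end{equation}
where $\nu=\re\ip r{(I+\ell D)^{-1}r}/\|r\|^2\in[1/(1+\ell),1]$.
\end{proposition}

Call $(t,\alpha)$ \emph{$L$-regular} if $\alpha$, $\hat k$ and $\|r\|/\sqrt N$ lie in $[1/L,L]$, and $\|e\|\le L\sqrt N$. Constants may depend on $L$. For such pairs, \eqref{eq:dot} gives $d(k)\asymp\dot d(k)\asymp N$ on compact subsets of $(0,\infty)$. A \emph{cell average} is a quantity $N^{-1}\sum_j\phi(D_j,r_j,e_j,\hat k)$, where $\phi$ is a real polynomial of degree at most two in $e_j$ whose coefficients are smooth in the other arguments.

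\begin{lemma}\label{lem:det}
(a) For all $k>0$, we have $\cZ\le Cp^2\,\E\|g\|^4\,(p-1)!\,p!\,k^2\e^{\Psi(k)}$.

(b) Uniformly over $L$-regular pairs, $\cZ=(p-1)!\,p!\,\e^{\Psi(\hat k)}W\,(1+O(N^{-1/2}))$. Here $W\asymp1$ is a function, not depending on $N$, of $\alpha$, $\hat k$ and finitely many cell averages. It is Lipschitz on the range of these arguments.
\end{lemma}

The proof is in Appendix \ref{app:det}. By (b) and Stirling's formula, on $L$-regular pairs \eqref{eq:fq} becomes
\begin{gather}
f_q=\sqrt N\,\varphi(z)\,\widetilde W\exp\Big(-\frac{|J|^2}{\sigma^2q}-B(\ell,q)+O(N^{-1/2})\Big),\label{eq:fq2}\\
B(k,q)=\Psi(k)-\Psi(\hat k)-\Big(q-p-p\ln\frac qp\Big),\qquad
\widetilde W=\frac{2\tau^2W\sqrt{2\pi p/N}}{\sigma^2\alpha\nu}\asymp1.\notag
\end{gather}
Note that $\Gamma(k)=B(k,d(k))$. We measure fluctuations by
\[
\Theta_k=1+|J|/\sqrt N+\sqrt N\,|\ell-k| .
\]

\begin{proposition}\label{prop:dec}
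For every large enough $L$, the event $\mathcal R_L$ that $(t,\alpha)$ is $L$-regular is overwhelming. With $q=p$, for every Borel set $\mathcal B\subset\C^N$,
\begin{equation}\label{eq:dom}
\E\big[\exp(c\,\Theta_{\hat k}^2);\ z\in\mathcal B,\ \mathcal R_L\big]\le C\int_{\mathcal B}\varphi .
\end{equation}
\end{proposition}

By \eqref{eq:R}, $\hat x$ is exactly the soft thresholding of $x_0+\tau z$ at $\lambda(1+\ell)$. So the representation in \cite[Claim 3.1]{na} holds at finite $N$, with random scalars and with a vector $z$ whose density on $\mathcal R_L$ is at most $C\varphi$.

Fix such an $L$ and a set $S$ of $m$ cells. Let $t^\circ$ be $t$ with $t_i$ replaced by $x_{0,i}$ for $i\in S$. A superscript $\circ$ means evaluation at $(t^\circ,\alpha)$. Put
\[
\Omega=\{(t^\circ,\alpha)\text{ is $2L$-regular},\ \|e_S\|\le L\sqrt N\}.
\]
The replacement changes $\|r\|^2$ and $d$ by $O(1)$, and hence $\ell$ and $\hat k$ by $O(1/N)$. Therefore $\mathcal R_L\subset\Omega\subset\mathcal R_{4L}$.

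\begin{proposition}\label{prop:cell}
Let $0\le T\le cN$. Let $k$ and $\kappa$ be functions of $t$ which satisfy, on $\Omega$,
\[
k\asymp1,\qquad\kappa\asymp T,\qquad k-k^\circ=O(1/N),\qquad\kappa-\kappa^\circ=O(T/N).
\]
Put $\Delta=(1+\sqrt T)\Theta_k/\sqrt N+|k-\hat k|+(q-p)/N$. Then
\[
\PP\big(|e_i+kr_i|^2>\kappa\text{ for all }i\in S\big)=\E\big[\e^{-m\kappa/\tau^2+O(\Delta)};\Omega\big]+O(\e^{-cN}).
\]
\end{proposition}

\subsection{Proof of Proposition \ref{prop:dens}}

Where $t_1\ne0$, the equation $X^H\psi(t)=0$ determines the first row of $X$ from $t$ and the remaining rows $X_{-1}$. Thus \eqref{eq:huber} defines a locally Lipschitz map $(t,\beta,X_{-1})\mapsto(u,X)$ between spaces of equal dimension. There is such a chart for each $j$ with $t_j\neq0$, and $t=0$ occurs with probability zero. By the area formula, almost every $(u,X)$ has countably many preimages in these charts. The set of minimizers $\beta$ is nonempty and convex, so it is a single point. Null sets have null images, so we may ignore the cases $t_1=0$, $\beta=0$ and $|t_j|=\lambda$.

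To compute the Jacobian, let $b=X^H\psi(t)$ vary. The maps
\[
(t,\beta,X)\mapsto(t,\beta,X_{-1},b),\qquad(t,\beta,X)\mapsto(u,X,b)
\]
have absolute Jacobians $|r_1|^{2p}$ and $\det(X^TDX)$. The Jacobian of our chart is therefore $\det(X^TDX)/|r_1|^{2p}$. Integrating the Gaussian density of $X$ against $|r_1|^{-2p}\dd X_{-1}$ conditions on $X^Hr=0$ and contributes the density $(\pi\|r\|^2)^{-p}$ of $X^Hr$ at zero. With $\varphi_\sigma$ the density of $\zeta$, the density of $(t,\beta)$ is thus
\[
(\pi\|r\|^2)^{-p}\,\E\big[\varphi_\sigma(e+\Pi X\beta)\det(X^T\Pi D\Pi X)\big].
\]
By unitary invariance, take $\beta$ along the first axis, and let $X_1$ be the first column of $X$. The expectation is the density of $\zeta-\alpha\Pi X_1\sim\CN(0,\sigma^2I+\alpha^2\Pi)$ at $e$, times the mean of the determinant given $\zeta-\alpha\Pi X_1=e$. Under this conditioning $\Pi X$ has the law of $Y$. Multiplying by the sphere area $2\pi^p\alpha^{2p-1}/(p-1)!$ gives \eqref{eq:f}.

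Given $(z,\alpha)$, the equation $\|R_\ell(x_0+\tau z)\|=\alpha\sqrt q$ determines $\ell$, since its left side is strictly increasing. By \eqref{eq:R} it then determines $t$. Let $\mathsf n$ be $r/\|r\|$ viewed as a real vector. The map $t\mapsto t+\alpha\sqrt q\,r/\|r\|$ has Jacobian
\[
\det\big(I+\ell(I-\mathsf n\mathsf n^T)D\big)=\nu\det(I+\ell D).
\]
Expanding the squares in \eqref{eq:coord} gives
\[
\frac{\|e\|^2}{\tau^2}+\frac{\alpha^2|\ip re|^2}{\sigma^2\tau^2\|r\|^2}=\|z\|^2+\frac{|J|^2}{\sigma^2q}-q .
\]
Together with $(\alpha/\|r\|)^{2p}=\ell^{2p}/q^p$, these identities turn \eqref{eq:f} into \eqref{eq:fq}.\qed

\subsection{Proof of Proposition \ref{prop:dec}}\label{sec:dec}

We use a standard net argument.

\begin{lemma}\label{lem:net}
Let $\mathsf M$ be a random real $n\times n'$ matrix with $n'+cN\le n\le2N$. Suppose that $\|\mathsf M\|\le C\sqrt N$ is overwhelming, and that $\mathsf Mb$ is Gaussian with covariance at least $cI$ for every unit vector $b$. Then, on an overwhelming event, $\|\mathsf Mb\|_1\ge c'N\|b\|$ for all $b$.
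\end{lemma}
\begin{proof}
The volume of the $\ell_1$ ball gives $\PP(\|\mathsf Mb\|_1\le2\delta N)\le(C\delta)^n$. A net of the sphere with mesh $c\delta$ has at most $(C/\delta)^{n'}$ points. The union bound is at most $\e^{-N}$ for small $\delta$, and passing from the net to the sphere loses at most $\delta N$.
\end{proof}

\emph{Step 1: rough bounds.} We show that, on an overwhelming event,
\begin{equation}\label{eq:rough}
\alpha\asymp1,\qquad\|r\|\asymp\sqrt N,\qquad\|e\|\le C\sqrt N .
\end{equation}
We may assume $\|\zeta\|\le2\sigma\sqrt N$ and $\|X\|\le3\sqrt N$. By Lemma \ref{lem:net} we may also assume $\|X\beta\|_1\ge c_0N\alpha$, with $c_0$ depending only on $\gamma_0$. Take $\varepsilon_0=(c_0/12)^2$. Then $\|(X\beta)_{S_0}\|_1\le\|X\beta\|_1/4$. Since $\lambda|s|-\lambda^2/2\le\mathsf H(s)\le\lambda|s|$, comparison with $\beta=0$ gives $\|u-X\beta\|_1\le\|u\|_1+\lambda N/2$. The triangle inequality on $S_0$ and on its complement yields
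\[
\tfrac12\|X\beta\|_1\le2\|u_{S_0^c}\|_1+\lambda N/2\le CN .
\]
Hence $\alpha\le C$ and $\|e\|=\|\zeta-X\beta\|\le C\sqrt N$.

The events $|u_j|\ge\sigma/2$ are independent and have probability at least $3/4$. Since $u$ is independent of $X$, the bound $\|X^H\psi(u)\|\ge cN$ is overwhelming. On the other hand, $\|X^H\psi(u)\|=\|X^H(\psi(u)-\psi(t))\|\le9N\alpha$. So $\alpha\ge c$.

Always $\|r\|\le\lambda\sqrt N$. Suppose $\|r\|\le\delta\sqrt N$ with $\delta$ small. Then $\hat x$ has at most $\delta^2N/\lambda^2\le M/2$ nonzero entries. So $u=\hat x+X\beta+r$ is within $\delta\sqrt N$ of one of at most $2^N$ subspaces, determined by $X$, of complex codimension at least $M/2$. This has probability at most $2^N(C\delta)^M$, which proves \eqref{eq:rough}.

\emph{Step 2: regularity.} Take $q=p$. Under \eqref{eq:rough}, $\ell\asymp1$ and $\E\|g\|^4\le CN^2$. If $|d(\ell)-p|>\delta N$, then \eqref{eq:dot} gives $\Psi(k)\le\Psi(\ell)-\delta^2N$ for one of $k=\ell\e^{\pm\delta}$. By \eqref{eq:fq} and Lemma \ref{lem:det}(a), $f_p\le CN^5\e^{-\delta^2N}\varphi(z)$ at such points. Hence $|d(\ell)-p|\le\delta N$ is overwhelming for each fixed $\delta>0$. For small $\delta$ it implies $\dot d\ge cN$ on $[\ell/2,2\ell]$, with $c$ independent of $\delta$. Then $\hat k$ exists and lies in that interval.

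\emph{Step 3: a monotonicity inequality.} Let $(t,\alpha)$ and $(t',\alpha')$ have the same $z$, for the same $q$. Put $s=\re\ip rz=(\tau q+\re J)/\ell$ and $\omega=\alpha\re J/(\tau\ell)$, so that $\sqrt q\|r\|=\alpha s/\tau-\omega$. Monotonicity of $\psi$ and the Cauchy--Schwarz inequality give
\begin{align*}
0\le\re\ip{r-r'}{t-t'}&=(s-s')(\tau-\tau')-\re\ip{r-r'}{\ell r-\ell'r'}\\
&\le(s-s')(\tau-\tau')-\sqrt q\,(\|r\|-\|r'\|)(\alpha-\alpha').
\end{align*}
Rearranging,
\begin{equation}\label{eq:mono}
\Big(\frac s\tau+\frac{s'}{\tau'}\Big)(\tau\tau'-\sigma^2-\alpha\alpha')\le(\omega-\omega')(\alpha-\alpha').
\end{equation}
The second factor on the left is at least $\sigma^2(\alpha-\alpha')^2/(2\tau\tau')$. For two $L$-regular pairs it follows that
\begin{equation}\label{eq:two}
|\alpha-\alpha'|\le C(|\re J|+|\re J'|)/N .
\end{equation}
Indeed, $s,s'\ge cN$ if $|\re J|,|\re J'|\le\sigma q/2$, and otherwise \eqref{eq:two} holds because $\alpha,\alpha'\le L$.

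\emph{Step 4: integration.} For $q=p$ we have $B(\ell,p)\ge cN(\ell-\hat k)^2$. By \eqref{eq:fq2}, for small $c$,
\[
\exp(c\,\Theta_{\hat k}^2)f_p\le C\sqrt N\varphi(z)\e^{-c|J|^2/N}
\]
on regular pairs. For fixed $z$, the values of $\alpha$ that give a regular pair with $|J|\le x\sqrt N$ have measure at most $Cx/\sqrt N$, by \eqref{eq:two}. The integral over $\alpha$ is therefore at most $C\varphi(z)$.\qed

\subsection{Proof of Proposition \ref{prop:cell}}

On $\Omega$ we have $J-J^\circ=O(\sqrt N)$, so $\Theta_k^\circ\asymp\Theta_k$ and $\Delta^\circ\asymp\Delta$. Put
\[
\epsilon=\Theta_k^\circ/\sqrt N,\qquad\epsilon'=\epsilon+|k^\circ-\hat k^\circ|+(q-p)/N .
\]
Both lie in $[N^{-1/2},C]$. Condition on $\Omega$ and on $(t^\circ,\alpha)$. We compare the factors of \eqref{eq:f} at $t$ and at $t^\circ$. Let $b=\|r_S\|^2-\|r_S^\circ\|^2=O(1)$ and $\mu=\ell^\circ\sigma^2/\alpha^2$. By \eqref{eq:coord},
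\[
\frac p{\|r^\circ\|^2}=\frac{(\ell^\circ)^2}{\alpha^2}+O(\epsilon'),\qquad
\frac{\ip{r^\circ}{e^\circ}}{\|r^\circ\|^2}=\mu+O(\epsilon).
\]
Also $\|e_S\|^2/N\le L\epsilon\|e_S\|$. Hence, up to errors $O(\epsilon'+\epsilon\|e_S\|)$,
\begin{align*}
p\ln(\|r\|^2/\|r^\circ\|^2)&\simeq(\ell^\circ)^2b/\alpha^2,\\
\frac{|\ip re|^2}{\|r\|^2}-\frac{|\ip{r^\circ}{e^\circ}|^2}{\|r^\circ\|^2}&\simeq2\mu\re\ip{r_S}{e_S}-\mu^2b,\\
\ln(\cZ/\cZ^\circ)&\simeq\ln\det(I+\ell^\circ D_S)-\ln\det(I+\ell^\circ D_S^\circ).
\end{align*}
The last line uses Lemma \ref{lem:det}(b). The cell averages change by $O((1+\|e_S\|^2)/N)$. The difference $\min\Psi-\min\Psi^\circ$ lies between the values at $\hat k$ and $\hat k^\circ$ of the $C$-Lipschitz function $\Psi-\Psi^\circ$, and both points are within $C\epsilon'$ of $\ell^\circ$.

Substitute these expressions and $\|e\|^2=\|e^\circ\|^2+\|e_S\|^2$ in \eqref{eq:f}. The conditional density of $t_S$ is proportional to
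\[
\det(I+\ell^\circ D_S)\exp\big(-\|e_S+\ell^\circ r_S\|^2/\tau^2+O(\epsilon'+\epsilon\|e_S\|)\big).
\]
Up to a constant, the determinant is the Jacobian of the bijection $t_S\mapsto h=(e_S+\ell^\circ r_S)/\tau$. So $h$ has conditional density
\begin{equation}\label{eq:h}
\pi^{-m}\exp\big(-\|h\|^2+O(\epsilon'+\epsilon\|h\|)\big)
\end{equation}
on its range, which contains the centered ball of radius $c\sqrt N$. Here the normalizing constant, $\pi^{-m}\e^{O(\epsilon')}$, was found by integration.

The event in the proposition lies between the two events $\{\min_{i\in S}|h_i|>\sqrt{\kappa^\circ}/\tau\pm C\epsilon\}$. For $x\ge0$, polar coordinates give
\[
\pi^{-1}\int_{|w|>x}\e^{-|w|^2\pm C\epsilon|w|}\,\dd w=\e^{-x^2+O(\epsilon(1+x))}.
\]
For $T\le cN$, restriction to the ball changes the product of these integrals by a factor $1-O(\e^{-cN})$. The conditional probability is therefore $\exp(-m\kappa^\circ/\tau^2+O(\Delta^\circ))$. Since $\kappa-\kappa^\circ=O(\Delta)$ and $\Omega$ is overwhelming, taking expectations finishes the proof.\qed

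\section{Conclusion}\label{sec:concl}

Under the row-orthogonal design model, CROD attains its nominal false alarm probability in every cell when $-\ln P_{fa}=o(\sqrt N)$, and this range is sharp. A scalar correction extends the range to $-\ln P_{fa}=o(N)$. The proofs use the uniform distribution of $A$ and do not cover partial Fourier matrices. We have not quantified the rate of convergence in Theorem \ref{thm:new}.

\appendix

\section{Proof of Theorem \ref{thm:crod}}

Apply Proposition \ref{prop:cell} with $q=p$, $k=\hat k$ and $\kappa=\kappa_d$. Its hypotheses follow from \eqref{eq:crod}. Write $\Theta=\Theta_{\hat k}$ and $x=(1+T)/\sqrt N$. On $\Omega$,
\begin{equation}\label{eq:var}
\sigma_w^2-\tau^2=(\hat k^2-\ell^2)\|r\|^2/p=O(\Theta/\sqrt N).
\end{equation}
The probability in the theorem is therefore $\e^{-mT}\E[\e^{O(x\Theta)};\Omega]+O(\e^{-cN})$. By \eqref{eq:dom} with $4L$ in place of $L$, $\Theta$ is sub-Gaussian given $\Omega$. Hence $\E[\e^{Cx\Theta}\mid\Omega]\le\e^{C'(x+x^2)}$, and Jensen's inequality gives $\E[\e^{-Cx\Theta}\mid\Omega]\ge\e^{-C'x}$. If $T/N$ is small enough, the additive error is exponentially small relative to this lower bound.\qed

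\section{Proof of Theorem \ref{thm:new}}\label{app:new}

\subsection{The corrected threshold}

\begin{lemma}\label{lem:thr}
For $L$-regular pairs and $T\le cN$, the following hold.

(a) The maximizer $k_*$ is unique. With $q_*=d(k_*)$ and $v_*=v(k_*)$,
\begin{equation}\label{eq:stat}
q_*-p=\kappa_*(v_*-\sigma^2)/v_*^2\in[0,T],\qquad k_*-\hat k=O(T/N).
\end{equation}

(b) If $\|r\|^2$ and the function $d$ change by at most $\delta N$, then $k_*$ changes by $O(\delta)$, and $q_*$ and $\kappa_*$ change by $O(T\delta)$.

(c) With $\hat V=(1-\sigma^2/\sigma_w^2)^2(2N/\dot d(\hat k)-N/p)\asymp1$,
\[
\kappa_*=\sigma_w^2\big(T+\hat VT^2/(2N)+O(T^3/N^2)\big).
\]
\end{lemma}
\begin{proof}
Use $x=d(k)$ as the variable and put $w(x)=\ln(v-\sigma^2)$. Then $w'=2/\dot d-1/x\asymp1/N$ and $w''=O(N^{-2})$. By \eqref{eq:dot}, $\dd\Gamma/\dd x=(x-p)w'$, so $\Gamma=\int_p^x(w(x)-w(s))\,\dd s$. The derivative of $v(T-\Gamma)$ is $\e^ww'(T-\Upsilon)$, where
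\[
\Upsilon(x)=\Gamma+(x-p)(1+\sigma^2\e^{-w}).
\]
We have $\Upsilon(p)=0$, $\Upsilon(x)\ge x-p$, and $\Upsilon'\ge1-O(T/N)\ge1/2$ on $[p,p+T]$. Also $d(2\hat k)\ge p+T$. So $q_*$ is the unique root of $\Upsilon=T$, which gives (a).

In (b), the inverse of $d$ and the function $w$ change by $O(\delta)$ on $[p,p+T]$. By the integral formula, $\Gamma$ and $\Upsilon$ change by $O(T\delta)$ there. The bound $\Upsilon'\ge1/2$ gives the claim.

For (c), put $b=1-\sigma^2/\sigma_w^2$. Then $q_*-p=bT+O(T^2/N)$. It follows that $v_*/\sigma_w^2=1+b^2w'(p)T+O(T^2/N^2)$ and $\Gamma(k_*)=b^2w'(p)T^2/2+O(T^3/N^2)$. Since $\hat V=Nb^2w'(p)$, this is (c).
\end{proof}

The construction in this proof uses only $\|r\|^2$ and the values of $d$ on a compact interval. It applies unchanged when both are replaced by expectations, since the bounds on $\dot d$ in \eqref{eq:dot} are preserved by averaging.

\subsection{The fixed point}

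In this subsection $\E_\varphi$ refers to $z\sim\CN(0,I_N)$. Regard $(\ell,\alpha,k)$ as free parameters in a large compact box of $(0,\infty)^3$. Define $R=R_\ell(x_0+\tau z)$, $t=x_0+\tau z-R$ and $r=R/\ell$.

We use the following case of the bracketing central limit theorem \cite[Theorem 2.11.9]{vw}. Let $N$ independent processes on a compact box have suprema with bounded fourth moments. Suppose that the oscillation of each process over any box of side $\delta$ has second moment $O(\delta)$. Then their centered sum, divided by $\sqrt N$, is asymptotically tight and equicontinuous.

This applies to $\|r\|^2$, $\ip Rz$ and $d(k)$. Their summands are Lipschitz in the parameters with constant $C(1+|z_j|)^2$, except for a bounded jump at $|x_{0,j}+\tau z_j|=\lambda(1+\ell)$. A box of side $\delta$ meets this jump with probability $O(\delta)$, uniformly in $x_{0,j}$. For the same reason, the three means are $CN$-Lipschitz. Put
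\[
\Xi(z)=1+N^{-1/2}\sup_{\ell,\alpha,k}\Big(\big|\|r\|^2-\E_\varphi\|r\|^2\big|+|d(k)-\E_\varphi d(k)|\Big).
\]
Tightness and the bounded differences inequality give
\begin{equation}\label{eq:Xi}
\E_\varphi\exp(c\,\Xi^2)\le C .
\end{equation}

Let $F_1^N=\E_\varphi\|R\|^2/N$ and $F_2^N=\E_\varphi d(\ell)/N$. Gaussian integration by parts and the symmetry of $R'_\ell$ give $\E_\varphi\ip Rz=N\tau F_2^N$. Thus $F_1^N$ and $\tau F_2^N$ are means of Lipschitz summands. The mean of each summand has derivatives in $(\ell,\alpha)$ that are bounded and jointly continuous in $(x_{0,j},\ell,\alpha)$. By weak convergence, $(F_1^N,F_2^N)\to(F_1,F_2)$ in $C^1$ on compact sets.

\begin{lemma}\label{lem:fp}
The system \eqref{eq:fp} has a unique solution in $(0,\infty)^2$, and its Jacobian there is invertible. For the LASSO solution, $(\hat k,\alpha,\sigma_w^2,\hat V)\to(\ell_\infty,\alpha_\infty,\tau_\infty^2,V)$ in probability.
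\end{lemma}
\begin{proof}
Take the coordinates \eqref{eq:coord} of the LASSO solution with $q=p$. By \eqref{eq:dom} and \eqref{eq:Xi}, $\Theta_{\hat k}$ and $\Xi(z)$ are bounded in probability. Since $\|R\|^2=p\alpha^2$ and $d(\ell)=p+O(\sqrt N\Theta_{\hat k})$, the pair $(\ell,\alpha)$ solves \eqref{eq:fp} up to $o_P(1)$. It lies in a fixed compact set on $\mathcal R_L$, so a solution exists.

The derivation of \eqref{eq:mono} is valid in the space $L^2$ of functions of $(\mathsf x,\mathsf z)$, because $\mathsf x$ cancels in $t-t'$. There $q=1-\gamma$ and $J=\tau(F_2-1+\gamma)$, and the inequality applies to any two points of the curve $F_1=(1-\gamma)\alpha^2$. For two solutions, $\omega=\omega'=0$ and $s,s'>0$, so $\alpha=\alpha'$. Since $\partial_\ell F_1>0$, also $\ell=\ell'$. Near the solution the curve is a $C^1$ graph over $\alpha$, and on it \eqref{eq:mono} gives $|\alpha-\alpha_\infty|\le C|F_2-1+\gamma|$. So $F_2$ has nonzero derivative along the curve, and the Jacobian is invertible.

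Uniqueness gives $(\ell,\alpha)\to(\ell_\infty,\alpha_\infty)$ in probability. The limits of $\hat k$ and $\sigma_w^2$ follow from \eqref{eq:dom} and \eqref{eq:var}. The functions $d/N$ converge locally uniformly and have bounded second derivatives, so their first derivatives converge too. By \eqref{eq:R}, $\dot d(\hat k)/N\to F_3$.
\end{proof}

Let $T=o(N)$ and $q\in[p,p+T]$. By Lemma \ref{lem:fp} and the $C^1$ convergence, the equations $F_1^N=q\alpha^2/N$ and $F_2^N=q/N$ have a solution $(\ell_q,\alpha_q)$ that is continuous in $q$ and tends to $(\ell_\infty,\alpha_\infty)$. Moreover, on our box,
\begin{equation}\label{eq:inv}
\eta:=|\ell-\ell_q|+|\alpha-\alpha_q|\le C\big(|F_1^N-q\alpha^2/N|+|F_2^N-q/N|\big).
\end{equation}
Apply the construction of Lemma \ref{lem:thr} to $\E_\varphi\|r\|^2$ and $\E_\varphi d$, both taken at $(\ell_q,\alpha_q)$. It returns a value $\bar q_*(q)\in[p,p+T]$ that is continuous in $q$. By the intermediate value theorem, we can fix a deterministic $q$ with
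\begin{equation}\label{eq:q}
\bar q_*(q)=q .
\end{equation}

\subsection{Final result}

Use the coordinates \eqref{eq:coord} with this $q$, take $S=\{i\}$, and write $\Theta=\Theta_{k_*}$. By Lemma \ref{lem:thr}, Proposition \ref{prop:cell} applies to $(k_*,\kappa_*)$, with $\Delta=o(1)\Theta$. Since $\e^{T-cN}\to0$, it suffices to prove that, for every deterministic real sequence $\delta_N\to0$,
\begin{equation}\label{eq:goal}
\E\big[\exp(T-\kappa_*/\tau^2+\delta_N\Theta);\Omega\big]\longrightarrow1 .
\end{equation}
We show that the left side has a limit which does not depend on the sequence $T$.

\emph{Localization.} On $\Omega$ we have $\|R\|^2=q\alpha^2$ and $|d(\ell)-q|\le CN|\ell-k_*|+|q_*-q|$. Then \eqref{eq:inv} gives the first bound below, and Lemma \ref{lem:thr}(b) with \eqref{eq:q} gives the second:
\begin{equation}\label{eq:loc0}
\eta\le C\Big(\frac{\Xi+\Theta}{\sqrt N}+\frac{|q_*-q|}N\Big),\qquad
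|q_*-q|\le CT\Big(\eta+\frac\Xi{\sqrt N}\Big).
\end{equation}
Because $T=o(N)$, they imply
\begin{equation}\label{eq:loc}
\sqrt N\eta\le C(\Xi+\Theta),\qquad|q_*-q|\le o(\sqrt N)(\Xi+\Theta).
\end{equation}

\emph{Cancellation in the exponent.} Keep $t$ fixed, and regard
\[
\Phi(\ell,q)=B(\ell,q)+\frac{\kappa_*}{\sigma^2+\ell^2\|r\|^2/q}-T
\]
as a function of $(\ln\ell,\ln q)$. At the actual values of $\ell$ and $q$, the denominator is $\tau^2$. By the definition of $\kappa_*$, $\Phi(k_*,q_*)=0$. The gradient at $(k_*,q_*)$ is $(2,-1)$ times $q_*-p-\kappa_*(v_*-\sigma^2)/v_*^2$, which vanishes by \eqref{eq:stat}. The Hessian is ${\rm diag}(2\dot d(\ell),-q)+O(T)$. Taylor's formula and \eqref{eq:loc} give, for some $\tilde k$ between $\ell$ and $k_*$,
\[
\Phi(\ell,q)=\dot d(\tilde k)\ln^2(\ell/k_*)+o(1)(\Xi+\Theta)^2 .
\]
Substitute $\alpha=\alpha_q+x/\sqrt N$ in \eqref{eq:fq2}. The left side of \eqref{eq:goal} becomes
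\begin{equation}\label{eq:int}
\int_{\mathbb R}\E_\varphi\Big[\mathbf 1_\Omega\,\widetilde W\exp\Big(-\frac{|J|^2}{\sigma^2q}-\dot d(\tilde k)\ln^2\frac\ell{k_*}+o(1)(\Xi+\Theta)^2\Big)\Big]\dd x,
\end{equation}
where $\mathbf 1_\Omega$ indicates that $(z,\alpha)$ comes from a pair in $\Omega$.

\emph{Domination.} The expression in brackets is at most $C\exp(-c\Theta^2+o(1)\Xi^2)$. By \eqref{eq:loc}, $\Theta^2\ge cx^2-\Xi^2$. So for every small fixed $\delta>0$ it is eventually at most $C\exp(-c\delta x^2+2\delta\,\Xi^2)$. By \eqref{eq:Xi}, it is uniformly integrable in $z$, and its mean is dominated in $x$.

\emph{The limit.} Fix $x$ and let $z$ be standard Gaussian. Let $U_N$ be the vector $(\|R\|^2,d(\ell),\ip Rz)$ at the parameters $(\ell_q,\alpha_q)$, centered and divided by $\sqrt N$. The subtracted mean is $(q\alpha_q^2,\,q,\,q(\sigma^2+\alpha_q^2)^{1/2})$. By Lindeberg's theorem, $U_N$ has a Gaussian limit determined by $\ell_\infty$, $\alpha_\infty$ and the law of $\mathsf x$.

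Since $\partial_\ell F_1>0$, with probability tending to one the equation $\|R\|^2=q\alpha^2$ has a root $\ell=\ell_q+O_P(N^{-1/2})$. The corresponding pair $(t,\alpha)$ has $\hat k\to\ell_\infty$, and it lies in $\mathcal R_L\subset\Omega$ if $L$ was chosen large enough. By equicontinuity and the $C^1$ convergence of the means, the quantities
\[
\sqrt N(\ell-\ell_q),\qquad J/\sqrt N,\qquad(d(\ell)-q)/\sqrt N
\]
are linear functions of $(x,U_N)$ up to $o_P(1)$. Their coefficients come from the derivatives of $F_1,F_2$ at $(\ell_\infty,\alpha_\infty)$. The second bound in \eqref{eq:loc0} gives $d(k_*)-q=o_P(\sqrt N)$. Therefore $\Theta=O_P(1)$ and
\[
\dot d(\tilde k)\ln^2(\ell/k_*)=(d(\ell)-q)^2/(NF_3)+o_P(1).
\]
Finally, the summands in $\nu$ and in the cell averages are almost surely continuous in the parameters at their limit, and are bounded by $C(1+|z_j|^2)$. By the law of large numbers, $\widetilde W$ tends in probability to a constant.

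None of these limits involves $T$, $\delta_N$ or $i$. So \eqref{eq:int} has the same limit for all such sequences. For $T=\delta_N=0$ we have $\kappa_*=0$, and the left side of \eqref{eq:goal} is $\PP(\Omega)\to1$. This proves \eqref{eq:goal}. As $i$ may depend on $N$, the convergence is uniform in $i$.\qed

\section{Proof of Theorem \ref{thm:sharp} and Corollary \ref{cor:pd}}

Take $q=p$ and $\Theta=\Theta_{\hat k}$, and first let $a<\infty$. By Proposition \ref{prop:cell}, the ratio in Theorem \ref{thm:sharp} equals
\[
\E\big[\exp(T-\kappa_d/\tau^2+o(1)\Theta);\Omega\big]+o(1).
\]
Compare this with \eqref{eq:goal} for $\delta_N=0$. By \eqref{eq:var} and Lemma \ref{lem:thr}(c), both integrands are at most $\e^{C\Theta}$, so they are uniformly integrable. Their quotient is $\exp((\kappa_*-\kappa_d)/\tau^2+o(1)\Theta)$. It tends to $\e^{Va^2/2}$ in probability by Lemmas \ref{lem:thr}(c) and \ref{lem:fp}. This proves the claim for finite $a$.

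If $a=\infty$, run Algorithm \ref{alg} at $T'=T-c_1T^2/N$ with $c_1>0$ small. On $\Omega$, Lemma \ref{lem:thr} gives
\[
\sqrt{\kappa_*}\ge\sigma_w\sqrt T+cT^{3/2}/N\ge\sigma_w\sqrt T+\lambda|k_*-\hat k| .
\]
Since $|r_i|\le\lambda$, an exceedance of the corrected detector at $T'$ implies an exceedance of CROD at $T$. By Theorem \ref{thm:new}, the ratio is at least $(1-o(1))\e^{c_1T^2/N}\to\infty$.

The first statement of Corollary \ref{cor:pd} follows from Lemma \ref{lem:thr} and $|r_i|\le\lambda$. For fixed $T$, \eqref{eq:h} and \eqref{eq:dom} show that $h$ tends to $\CN(0,1)$ in total variation, uniformly in $i$. Both statistics equal $x_{0,i}+\tau_\infty h+o_P(1)$, and both thresholds tend to $\tau_\infty^2T$. The density of $|x+\tau_\infty\mathsf z|$ is bounded uniformly in $x$, which gives the second statement.\qed

\section{Proof of Lemma \ref{lem:det}}\label{app:det}

\subsection{An exact average}

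Put $n=p-1$, $H=G^TDG$, $a_j=\frac12\tr D_j$ and $b_j=\det D_j$. With square brackets denoting a coefficient, we claim that
\begin{equation}\label{eq:exact}
\E\det H=n!\,(n+1)!\ [y_1^ny_2^n]\ \Big(1-\frac{y_2}{y_1}\Big)\prod_j\big(1+a_j(y_1+y_2)+b_jy_1y_2\big).
\end{equation}
As a function of one block, $\det H$ is an affine function of the entries of $D_j$ plus a multiple of $\det D_j$. Averaging over the phase of row $j$ of $G$ replaces $D_j$ by $a_jI$ in the linear term. So both sides of \eqref{eq:exact} are linear combinations of products whose $j$-th factor is $1$, $a_j$ or $b_j$. These products remain linearly independent when $D_j=a_jI$ and $b_j=a_j^2$. It is enough to check that case.

There $\det H=\det_{\C}(G^H{\rm diag}(a)G)^2$, which is the Schur function of shape $(2^n)$ of that matrix. The identity of Hanlon, Stanley and Stembridge \cite{hss} states, for $\CN(0,1)$ entries, that
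\[
\E\,s_\mu(G^H{\rm diag}(a)G)=H_\mu\,s_\mu(a)\,s_\mu(I_n),
\]
where $H_\mu$ is the product of the hook lengths. For $\mu=(2^n)$ we have $H_\mu=n!(n+1)!$ and $s_\mu(I_n)=1$. The dual Jacobi--Trudi identity gives $s_\mu=\mathsf e_n^2-\mathsf e_{n+1}\mathsf e_{n-1}$ in elementary symmetric polynomials. This is \eqref{eq:exact}.

Fix $k>0$. Take independent vectors equal to $(0,0),(1,0),(0,1),(1,1)$ with probabilities proportional to $1,ka_j,ka_j,k^2b_j$, and let $\mathsf S$ be their sum. Then \eqref{eq:exact} reads
\begin{equation}\label{eq:prob}
\E\det H=(p-1)!\,p!\,k^2\e^{\Psi(k)}\mathcal I,\qquad
\mathcal I=\PP(\mathsf S=(n,n))-\PP(\mathsf S=(n+1,n-1))\le1 .
\end{equation}

\subsection{Proof of part (a)}

Fischer's inequality gives $\det(Y^TDY)\le\|g\|^4\det(G^T\Pi D\Pi G)$. Write $\hat r=r/\|r\|$ and $G=\Pi G+\hat r\,w^H$, where $w\sim\CN(0,I_n)$ is independent of $\Pi G$. Fix $\Pi G$ and $w/\|w\|$. The perturbation has real rank two. By the Cauchy--Binet formula, $\det H$ is a nonnegative polynomial of degree at most four in $\|w\|$. Its value at zero is $\det(G^T\Pi D\Pi G)$. By equivalence of norms on quartics, that value is at most $Cn^2$ times the integral of the polynomial over $[\sqrt n,\sqrt n+1]$. On this interval $\|w\|$ has density at least $c$. Hence $\cZ\le Cp^2\,\E\|g\|^4\,\E\det H$, and \eqref{eq:prob} gives (a).

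\subsection{Proof of part (b)}

\emph{The coefficient.} Take $k=\hat k$ in \eqref{eq:prob}. Then $\E\mathsf S=(d(\hat k),d(\hat k))=(p,p)$. The covariance of $\mathsf S$ is $N\Sigma$, where the entries of $\Sigma$ are cell averages. Since $p\le\hat k\sum_ja_j$ and $a_j\le1$, at least $cN$ cells have $a_j\ge c$. So $\Sigma\succeq cI$, and the characteristic function $\chi$ of $\mathsf S-(p,p)$ satisfies $|\chi(\theta)|\le\e^{-cN|\theta|^2}$ on $[-\pi,\pi]^2$. Near zero, $\ln\chi=-N\theta^T\Sigma\theta/2+O(N|\theta|^3)$. Fourier inversion and the symmetry of the two coordinates give
\begin{align*}
\mathcal I&=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}(1-\cos(\theta_1-\theta_2))\,\e^{\mathrm i(\theta_1+\theta_2)}\chi(\theta)\,\dd\theta
=\frac{W_0+O(N^{-1/2})}{N^2},\\
W_0&=\frac1{8\pi^2}\int_{\mathbb R^2}(\theta_1-\theta_2)^2\e^{-\theta^T\Sigma\theta/2}\,\dd\theta\asymp1 .
\end{align*}

\emph{Spectral bounds.} Each eigenvalue of $\hat kD(I+\hat kD)^{-1}$ is at most $L/(1+L)$, and their sum is $2p$. Hence, for small $c_1$, the eigenvectors of $D$ with eigenvalue at least $c_1$ span a real space of dimension at least $2p+cN$. Apply Lemma \ref{lem:net} to the projection of $G$ onto this space, and to the projection of $Y$ onto its intersection with the range of $\Pi$. We obtain an overwhelming event $\mathcal E$ on which $\|g\|,\|G\|\le C\sqrt N$ and both $H$ and $Y^TDY$ have spectrum in $[cN,CN]$. The same argument applies to $H$ with one block $D_j$ set to zero.

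For each of these two matrices, the function $\mathsf F=\sum_l\ln\max\{\lambda_l,cN\}$ of its eigenvalues is $C$-Lipschitz in the underlying standard Gaussian variables. This follows from Mirsky's inequality for the singular values of $D^{1/2}G$ and $D^{1/2}Y$. The determinant is at most $\e^{\mathsf F}$, with equality on $\mathcal E$. Gaussian concentration about the median gives, for both matrices,
\begin{equation}\label{eq:L2}
\|\det\|_{L^2}\le C\e^{{\rm med}\,\mathsf F}\le C'\,\E\det .
\end{equation}

\emph{A resolvent estimate.} Let $K=G(H+I)^{-1}G^T$. For deterministic real unit vectors $w,w'$ we claim
\begin{equation}\label{eq:iso}
\big\|w^T\big(K-\hat k(I+\hat kD)^{-1}\big)w'\big\|_{L^2}=O(N^{-1/2}).
\end{equation}
By the spectral bounds, each moment of $N\|(H+I)^{-1}\|$ is bounded. The Gaussian Poincar\'e inequality then gives ${\rm Var}(w^TKw')=O(1/N)$ and ${\rm Var}\,\tr(H+I)^{-1}=O(N^{-2})$. Changing the sign of a row of $G$ shows that $\E K$ is block diagonal.

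Let $G_j$ be the real $2\times2n$ form of row $j$, and let $H_{-j}=H-G_j^TD_jG_j$. The $j$-th diagonal block of $K$ is $K_j(I+D_jK_j)^{-1}$, where $K_j=G_j(H_{-j}+I)^{-1}G_j^T$. Given the other rows, $K_j$ is a Gaussian quadratic form with mean $\frac12\tr(H_{-j}+I)^{-1}I$. Its fluctuations are $O(N^{-1/2})$ in $L^2$, and removing a row changes the trace by $O(1/N)$ in $L^2$. So $K_j=k_0I+O_{L^2}(N^{-1/2})$, with $k_0=\frac12\E\tr(H+I)^{-1}\asymp1$. Since $\|(I+D_jK_j)^{-1}\|\le1+\|K_j\|$,
\[
\|\E K-k_0(I+k_0D)^{-1}\|=O(N^{-1/2}).
\]
Taking expectations in $\tr DK=2n-\tr(H+I)^{-1}$ gives $d(k_0)=p+O(\sqrt N)$. Thus $k_0=\hat k+O(N^{-1/2})$, and \eqref{eq:iso} follows. On $\mathcal E$, $GH^{-1}G^T$ differs from $K$ by $O(1/N)$ in norm.

\emph{The finite-rank correction.} View $\hat r$ as a real $2N\times2$ matrix. Put $U=[\hat r,D\hat r]$ and $\bar G=[g,G]$. Then $\Pi D\Pi=D+U\mathsf CU^T$, where
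\[
\mathsf C=\begin{pmatrix}\hat r^TD\hat r&-I\\-I&0\end{pmatrix},\qquad\text{and}\qquad
\det(Y^TDY)=\det\begin{pmatrix}\bar G^TD\bar G&\bar G^TU\\-\mathsf CU^T\bar G&I\end{pmatrix}.
\]
On $\mathcal E$, take the Schur complement of the block $H$. It is a $6\times6$ matrix. With $\bar g=g/\sqrt N$ we obtain $\det(Y^TDY)=N^2Q\det H$, where $Q$ is a fixed polynomial in the entries of
\[
\mathsf C,\qquad\bar g^TD\bar g,\qquad\bar g^TU,\qquad[D\bar g,U]^T\,GH^{-1}G^T\,[D\bar g,U].
\]
These entries are bounded on $\mathcal E$. Also $Q\asymp1$ there, by interlacing, because $Y^TDY$ and ${\rm diag}(NI_2,H)$ differ by bounded rank and have all eigenvalues of order $N$.

Define $Q_0$ by first replacing $GH^{-1}G^T$ with $\hat k(I+\hat kD)^{-1}$, and then replacing the linear and quadratic forms in $\bar g$ with their means. Each step costs $O(N^{-1/2})$ in $L^2(\mathcal E)$. For the first step this is \eqref{eq:iso}, applied given $g$, and for the second it is the Gaussian variance formula. In particular $Q_0\asymp1$. All remaining matrices are block diagonal. So $Q_0$ is a polynomial in cell averages and $\sqrt N/\|r\|$, with coefficients smooth in $\alpha$. By \eqref{eq:L2} and the Cauchy--Schwarz inequality,
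\[
\cZ\,(1+O(\e^{-cN}))=N^2\,\E[Q\det H;\mathcal E]=N^2\big(Q_0+O(N^{-1/2})\big)\E\det H .
\]
Together with \eqref{eq:prob}, this proves (b) with $W=\hat k^2W_0Q_0$.\qed

\begin{thebibliography}{99}\small
\bibitem{na} S. Na, T. Huang, Y. Liu, T. Takahashi, Y. Kabashima, and X. Wang, ``Compressed sensing radar detectors under the row-orthogonal design model: a statistical mechanics perspective,'' arXiv:2209.15273.
\bibitem{tk} T. Takahashi and Y. Kabashima, ``A statistical mechanics approach to de-biasing and uncertainty estimation in LASSO for random measurements,'' \emph{J. Stat. Mech.}, 073405, 2018.
\bibitem{bm} M. Bayati and A. Montanari, ``The LASSO risk for Gaussian matrices,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{jm} A. Javanmard and A. Montanari, ``Hypothesis testing in high-dimensional regression under the Gaussian random design model: asymptotic theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
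\bibitem{anitori} L. Anitori, A. Maleki, M. Otten, R. G. Baraniuk, and P. Hoogeboom, ``Design and analysis of compressed sensing radar detectors,'' \emph{IEEE Trans. Signal Process.}, vol. 61, 2013.
\bibitem{cmw} M. Celentano, A. Montanari, and Y. Wei, ``The Lasso with general Gaussian designs with applications to hypothesis testing,'' arXiv:2007.13716.
\bibitem{bz} P. C. Bellec and C.-H. Zhang, ``De-biasing convex regularized estimators and interval estimation in linear models,'' arXiv:1912.11943.
\bibitem{ls} Y. Li and P. Sur, ``Spectrum-aware debiasing: a modern inference framework with applications to principal components regression,'' arXiv:2309.07810.
\bibitem{dsl} R. Dudeja, S. Sen, and Y. M. Lu, ``Spectral universality of regularized linear regression with nearly deterministic sensing matrices,'' arXiv:2208.02753.
\bibitem{dm} D. Donoho and A. Montanari, ``High dimensional robust M-estimation: asymptotic variance via approximate message passing,'' arXiv:1310.7320.
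\bibitem{ek} N. El Karoui, ``Asymptotic behavior of unregularized and ridge-regularized high-dimensional robust regression estimators: rigorous results,'' arXiv:1311.2445.
\bibitem{bs} P. C. Bellec and Y. Shen, ``Derivatives and residual distribution of regularized M-estimators with application to adaptive tuning,'' arXiv:2107.05143.
\bibitem{bk} P. C. Bellec and T. Koriyama, ``Error estimation and adaptive tuning for unregularized robust M-estimator,'' arXiv:2312.13257.
\bibitem{daniels} H. E. Daniels, ``Saddlepoint approximations in statistics,'' \emph{Ann. Math. Statist.}, vol. 25, 1954.
\bibitem{skov} I. M. Skovgaard, ``On the density of minimum contrast estimators,'' \emph{Ann. Statist.}, vol. 18, 1990.
\bibitem{mbb} A. Maillard, G. Ben Arous, and G. Biroli, ``Landscape complexity for the empirical risk of generalized linear models,'' in \emph{Mathematical and Scientific Machine Learning}, 2020.
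\bibitem{ams} K. Asgari, A. Montanari, and B. Saeed, ``Local minima of the empirical risk in high dimension: general theorems and convex examples,'' arXiv:2502.01953.
\bibitem{vw} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{hss} P. J. Hanlon, R. P. Stanley, and J. R. Stembridge, ``Some combinatorial aspects of the spectra of normally distributed random matrices,'' \emph{Contemp. Math.}, vol. 138, pp. 151--174, 1992.
\end{thebibliography}
\end{document}
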